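\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\bt}{\mathbf{t}}

\title{Learning from Survey Samples beyond Uniform Convergence:\\
The Worst-Case Cost of Stratification and Negative Association}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cl\'emen\c{c}on, Bertail and Papa showed that a {\sc VC} class can be learnt from a rejective survey sample of size $n$ at essentially the rate given by $n/\kappa_N$ i.i.d.\ observations, where $\kappa_N=(n/N)/\min_i\pi_i$ and the $\pi_i$'s are the inclusion probabilities of the $N$ units. Their argument covers all negatively associated schemes of fixed size, stratified sampling included. We determine how far this principle extends. Consider any learning problem with a bounded loss, in which the output may lie outside the reference class, and which is learnable at rate $m^{-\alpha}$, $0<\alpha\leq1$, from $m$ i.i.d.\ observations. In the worst case over such problems, the best achievable excess risk on the finite population is of order $(\kappa_N/n)^{\alpha}$ for rejective schemes, but of order $(\kappa_N/n)^{\alpha/(1+\alpha)}$ for the least favorable negatively associated scheme of fixed size. For stratified schemes with at least $r$ units per stratum, the exponent is $\alpha/(1+\min\{\alpha,1/r\})$. Upper and lower bounds match up to constants when $r$ divides $n$ and $\kappa_N\leq n/r$ (with $r=1$ in the first two cases). In particular, we construct a problem that is learnable at rate $n^{-1/2}$ from a simple random sample, and for which no learner beats $n^{-1/3}$ under proportional stratified sampling with one or two units per stratum.
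\end{abstract}

\section{Introduction}\label{sec:intro}

Negative dependence is usually regarded as harmless in survey sampling. For instance, a mean estimated from a proportionally allocated stratified sample never has a larger variance than a mean of as many independent draws, see \cite{Cochran}. Cl\'emen\c{c}on, Bertail and Papa \cite{CBP} obtained a result in the same spirit for binary classification. Over a class of {\sc VC} dimension $V$, a minimizer of the Horvitz-Thompson (HT) risk computed from a rejective sample has excess risk $O_{\PP}(\sqrt{\kappa_NV(\log N)/n})$. As they point out, the proof only uses the negative association of the inclusion indicators, so that it also applies to stratified, Rao-Sampford and Pareto sampling, \textit{cf} \cite{BJ12}. Further work has provided sharper exponential inequalities \cite{BC}, uniform limit theorems for HT processes (see \cite{HW} and the corrections \cite{HWc}) and bounds for pairwise losses \cite{DCL}. The learning guarantees in this literature rest on the uniform convergence of the HT risk. However, many problems are learnable although uniform convergence fails \cite{SSSS}, and some require the learner to leave the reference class \cite{DS}. One may thus ask whether a negatively associated sample is worth $n/\kappa_N$ independent observations for \textit{every} learning problem.

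This paper shows that the answer is yes for rejective sampling and no for stratified sampling, and computes the exact worst-case loss. The main result is an example. For each $\alpha\in(0,1]$, we build a single problem with bounded loss, in which outputs outside the reference class are allowed, that is learnable at rate $m^{-\alpha}$ under all distributions, and only at a polynomially slower rate from a stratified sample with any fixed number $r$ of units per stratum. The lower bound holds with probability one, for all learners, even if they know the scheme. It is matched by procedures that turn an arbitrary i.i.d.\ learner into a survey learner.

The closest lower bound we know of is due to Garg, Pabbaraju, Shiragur and Valiant \cite{GPSV}, who observe a few draws from each of many sources. With one draw per source, the average distribution can be learnt in total variation at the i.i.d.\ cost, but testing its uniformity requires a number of draws linear in the support size. Two draws per source restore the usual square-root dependence. Our example also exploits the absence of collisions within strata. It concerns excess risk, however, and no fixed number of draws per stratum closes the gap. The upper bounds use three known devices: inverse sampling \cite{HOS,RSB}, rejection of observations according to their weights \cite{ZLA}, and subsampling as a way to make a learner generalize \cite{SSSS}. Our contribution on that side is their analysis under rejective, negatively associated and finely stratified schemes, with rates that the example proves optimal.

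Section \ref{sec:background} sets up the framework. The results are stated in section \ref{sec:main} and the example is described in section \ref{sec:example}. All proofs are given in the Appendix.

\section{Background and Preliminaries}\label{sec:background}

We write $\I\{\cdot\}$ for indicators, $\delta_z$ for Dirac masses, $\#$ for cardinality, $x_+=\max\{x,0\}$, $\mathbb N=\{1,2,\ldots\}$ and $\mu f=\int f\,d\mu$. The letter $C$ stands for an absolute constant, which may change from line to line. Learning rules are measurable and may be randomized.

\subsection{Learning Problems and Their I.I.D.\ Rates}

A \textit{learning problem} consists of a measurable space $\mathcal Z$ of records, a measurable space $\mathcal A$ of decisions, a nonempty reference class $\mathcal G\subset\mathcal A$ and a measurable loss $\ell:\mathcal A\times\mathcal Z\to[0,1]$. Binary classification is the case where $z=(x,y)$ and $\ell(a,z)=\I\{a(x)\neq y\}$. The \textit{excess risk} of $a\in\mathcal A$ under a finite measure $\mu$ is
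\[
\Ex_\mu(a)=\Big(\mu\ell(a,\cdot)-\inf_{g\in\mathcal G}\mu\ell(g,\cdot)\Big)_+ .
\]
This is a supremum of maps $\mu\mapsto\mu f$ with $|f|\leq1$. Hence it is convex and positively homogeneous in $\mu$, and $|\Ex_\mu(a)-\Ex_{\mu'}(a)|\leq|\mu-\mu'|(\mathcal Z)$.

\begin{definition}\label{def:rate}
Let $0<\alpha\leq1$ and $B\geq1$. A problem is $(\alpha,B)$-learnable if there are rules $A_m$, $m\geq0$, with values in $\mathcal A$ such that, for every distribution $P$ on $\mathcal Z$ and i.i.d.\ $Z_i\sim P$,
\[
\E\big[\Ex_P(A_m(Z_1,\ldots,Z_m))\big]\leq B(m+1)^{-\alpha}.
\]
\end{definition}

No complexity assumption is made on $\mathcal G$.

\subsection{Sampling Schemes and Survey Learners}

The units $1,\ldots,N$ carry records $z_1,\ldots,z_N$, with empirical distribution $P_N$. A \textit{scheme of size $n$} is the law of a random set $S$ of exactly $n$ units such that $\pi_i=\PP\{i\in S\}>0$ for all $i$. We set
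\[
\pi_{\min}=\min_{i\leq N}\pi_i,\qquad \kappa_N=\frac{n}{N\pi_{\min}},\qquad \nu=\frac{n}{\kappa_N}=N\pi_{\min}.
\]
A \textit{survey learner} is given the scheme, the sample $S$ and the records $(z_i)_{i\in S}$, and returns $\widehat a\in\mathcal A$. Its performance is measured by $\Ex_{P_N}(\widehat a)$. The population is held fixed, so the upper bounds below also cover schemes that were chosen in view of the records.

\medskip\noindent{\bf Rejective sampling.} Let $p_1,\ldots,p_N\in(0,1)$ have sum $n$. Include each unit $i$ independently with probability $p_i$, and condition on $\#S=n$, see \cite{Hajek}. Every vector in $(0,1)^N$ with sum $n$ is the vector of inclusion probabilities of such a scheme \cite{Dup}. Equal $p_i$'s give simple random sampling without replacement.

\medskip\noindent{\bf Stratified sampling.} The population is partitioned into strata of sizes $N_h$. Independently in each stratum, a simple random sample of $n_h$ units is drawn without replacement. The scheme is \textit{proportional} if $n_h/N_h=n/N$ for all $h$.

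\medskip\noindent{\bf Negative association.} A scheme is negatively associated if any two increasing functions of disjoint subfamilies of $(\I\{i\in S\})_{i\leq N}$ have nonpositive covariance. Rejective and stratified schemes have this property \cite{JDP,CBP}. We only use the following consequence:
\begin{equation}\label{eq:NA}
\PP\{i\in S,\ T\subset S\}\leq\pi_i\,\PP\{T\subset S\}\quad\text{for every set $T$ of units and every } i\notin T.
\end{equation}

\section{Main Results}\label{sec:main}

We first state what can be guaranteed for all problems, and then show that none of these guarantees can be improved.

\subsection{Transfer of Rates in the Rejective Case}

For rejective sampling, the substitution of $n/\kappa_N$ for the sample size is always legitimate.

\begin{proposition}\label{prop:rej}
For every $(\alpha,B)$-learnable problem and every rejective scheme of size $n$, there is a survey learner such that, for all populations,
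\[
\E[\Ex_{P_N}(\widehat a)]\leq96B\,(\kappa_N/n)^{\alpha}.
\]
\end{proposition}

The proof relies on the product form of the scheme rather than on negative association.

\subsection{Extensions to Negatively Associated and Stratified Schemes}

For $r\in\mathbb N$, define
\[
\beta(\alpha,r)=\frac{\alpha}{1+\min\{\alpha,1/r\}}=\max\Big\{\frac{\alpha}{1+\alpha},\ \frac{\alpha r}{r+1}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Consider an $(\alpha,B)$-learnable problem and a scheme of size $n$.
\begin{itemize}
\item[(i)] If the scheme is negatively associated, there is a survey learner such that, for all populations,
\[
\E[\Ex_{P_N}(\widehat a)]\leq3B\,(\kappa_N/n)^{\alpha/(1+\alpha)}.
\]
It uses the scheme only through $N$, $\pi_{\min}$ and $(\pi_i)_{i\in S}$.
\item[(ii)] If the scheme is stratified with $n_h\geq r$ for all $h$, there is a survey learner such that, for all populations,
\[
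\E[\Ex_{P_N}(\widehat a)]\leq6B\,(\kappa_N/n)^{\beta(\alpha,r)}.
\]
\end{itemize}
\end{theorem}

\subsection{Matching Lower Bounds}

The learners of Theorem \ref{thm:upper} discard most of the sample, and their rates are slower than that of Proposition \ref{prop:rej}. Our main result shows that no other use of the data does better in general.

\begin{theorem}\label{thm:lower}
There are absolute constants $B_0$, $C$ and $c>0$ such that, for each $\alpha\in(0,1]$, some $(\alpha,B_0)$-learnable problem has the following property. Let $r\in\mathbb N$, let $n$ be a multiple of $r$ and let $1\leq\kappa\leq n/r$. Then there is a stratified scheme of size $n$, with $n_h=r$ for all $h$, $\kappa_N\leq\kappa$, $N\leq Cn^2$ and all $\pi_i<1$, such that:
\begin{itemize}
\item[(i)] under this scheme, for every survey learner there is a population on which
\[
\Ex_{P_N}(\widehat a)\geq c\,(\kappa/n)^{\beta(\alpha,r)}\quad\text{with probability one;}
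\]
\item[(ii)] under any scheme of size $n$ with the same first order inclusion probabilities, for every survey learner there is a population on which $\E[\Ex_{P_N}(\widehat a)]\geq c\,(\kappa/n)^{\alpha}$.
\end{itemize}
When $\kappa=1$, the stratified scheme is proportional.
\end{theorem}

Apply assertion (ii) to the rejective scheme, and note that $\beta(\alpha,1)=\alpha/(1+\alpha)$. Together with the upper bounds, this gives the exact worst-case rates, illustrated in Table \ref{tab:exp}.

\begin{corollary}\label{cor:minimax}
Let $0<\alpha\leq1$ and $B\geq B_0$, and let $r,n,\kappa$ be as in Theorem \ref{thm:lower}. Take the supremum of
\[
\inf_{\widehat a}\ \sup_{z_1,\ldots,z_N}\E[\Ex_{P_N}(\widehat a)]
\]
over all $(\alpha,B)$-learnable problems, all $N$, and all schemes of size $n$ with $\kappa_N\leq\kappa$ in a given family. Up to factors depending only on $B$, it equals
\begin{itemize}
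\item $(\kappa/n)^{\alpha}$ for rejective schemes;
\item $(\kappa/n)^{\alpha/(1+\alpha)}$ for negatively associated schemes;
\item $(\kappa/n)^{\beta(\alpha,r)}$ for stratified schemes with at least $r$ sampled units per stratum.
\end{itemize}
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
& Rejective & Neg.\ associated & $r=1$ & $r=2$ & $r=3$ & $r=4$\\
\midrule
$\alpha=1/2$ & $1/2$ & $1/3$ & $1/3$ & $1/3$ & $3/8$ & $2/5$\\
$\alpha=1$ & $1$ & $1/2$ & $1/2$ & $2/3$ & $3/4$ & $4/5$\\
\bottomrule
\end{tabular}
\caption{\textit{Worst-case exponent of $\kappa/n$. The last four columns refer to stratified schemes.}}\label{tab:exp}
\end{table}

\begin{remark}{\sc (Number of units per stratum)}
For $r\leq1/\alpha$, stratified sampling is as unfavorable as any negatively associated scheme. For $r\geq1/\alpha$, its worst-case cost relative to rejective sampling is a factor of order $(n/\kappa)^{\alpha/(r+1)}$. The constants do not depend on $r$. Hence, for fixed $\alpha$ and $n/\kappa\to\infty$, this cost stays bounded if and only if $\log(n/\kappa)=O(r)$.
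\end{remark}

\begin{remark}{\sc (Scope of the lower bound)}
The loss in Theorem \ref{thm:lower} is built for the purpose, and the i.i.d.\ rate is attained by decisions outside $\mathcal G$. No lower bound is claimed for problems with $\mathcal A=\mathcal G$. For {\sc VC} classes, the bound of \cite{CBP} rules out a polynomial gap on populations of polynomial size, such as those used here.
\end{remark}

\section{The Example}\label{sec:example}

Fix $\alpha\in(0,1]$. We now define the problem of Theorem \ref{thm:lower}.

\medskip\noindent{\bf Records.} Let $\mathcal U=\mathbb N^3$ be the set of \textit{identifiers}. The identifier $(r,h,j)$ belongs to the \textit{block} $b=(r,h)$, whose \textit{order} is $r_b=r$. A record is a pair $z=(u,x)\in\mathcal Z=\mathcal U\times[0,1]^{\mathcal U}$. We write $u(z)$ and $b(z)$ for its identifier and its block. Two records \textit{agree} if they hold the same number about each other:
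\[
(u,x)\sim(u',x')\iff x(u')=x'(u).
\]
The rows of a symmetric array $F:\mathcal U^2\to[0,1]$ form the countable set
\[
\mathcal C_F=\{(u,F(u,\cdot)):\ u\in\mathcal U\}.
\]
Any two records in $\mathcal C_F$ agree, and distinct ones have distinct identifiers. When $F$ is random, each row can check the others, but unseen rows cannot be forged. This is the pairwise key device of cryptography, see \textit{e.g.} \cite{Blom}.

\medskip\noindent{\bf Decisions.} The reference class $\mathcal G$ is the set of symmetric arrays. A \textit{witness} is a collection of $r_b+1$ records with distinct identifiers, all in the same block $b$. A \textit{report} is a pair $(\bt,w)$, where $\bt=(t_1,\ldots,t_m)$ is a list of $m\geq1$ records and $w$ is either a witness or $\emptyset$. The set $\mathcal A$ consists of the arrays and the reports. All these spaces carry their Borel $\sigma$-fields.

\medskip\noindent{\bf Loss.} Given a list $\bt$ of length $m$, let $T$ be the set of its entries, and put
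\[
m_b=\#\{i:\ b(t_i)=b\},\qquad \lambda_b=\min\{1,m^{1/r_b-\alpha}\},\qquad v(z)=\#\{u(t):\ t\in T,\ t\sim z\}.
\]
For $z$ in block $b$ and a witness $w$, put
\[
f_\emptyset(z)=\lambda_b\min\{1,m_b/r_b\},\qquad f_w(z)=\I\{z\not\sim t\text{ for some }t\in w\}.
\]
With $K=600$, define
\begin{align}
\ell_0(F,z)&=K\,\I\{z\notin\mathcal C_F\},\nonumber\\
\ell_0((\bt,w),z)&=m^{-\alpha}+\Big(1-\frac{v(z)}{m}\Big)+f_w(z)-K\,\I\{z\in T\}.\label{eq:loss}
\end{align}
Then $|\ell_0|\leq K$, and the loss of the problem is $\ell=(\ell_0+K)/(2K)$.

\medskip
The first term of \eqref{eq:loss} favors long lists, and the second forces their entries to be distinct and genuine. The third penalizes the blocks that the list has used, unless a genuine witness is supplied. With i.i.d.\ data, a large penalty has three possible causes. There may be much mass outside $\mathcal C_F$, and then the reference decision $F$ is poor too. The blocks may be concentrated on few records, and then the last term of \eqref{eq:loss} compensates. Otherwise, the sample is likely to contain a witness. A stratified sample with $r$ units in each block of order $r$ never contains one. For $r=1$ and $\kappa=1$, the learner is left with the trade-off $m^{-\alpha}+m/n$.

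\section{Conclusion}\label{sec:conclusion}

The {\sc VC} bounds of \cite{CBP} do not distinguish rejective sampling from the other negatively associated schemes. Over all learning problems with bounded loss, where decisions outside the reference class are allowed, the two families behave differently. Rejective sampling preserves every i.i.d.\ exponent $\alpha\leq1$, whereas negative association guarantees the exponent $\alpha/(1+\alpha)$ and no more. The worst case already occurs for proportional stratified sampling with one unit per stratum.

\section*{Appendix}

\subsection*{Two elementary tools}

If $X$ is binomial with parameters $k\geq0$ and $q>0$, then $\E[(X+1)^{-1}]\leq((k+1)q)^{-1}$. By Jensen's inequality,
\begin{equation}\label{eq:bin}
\E[(X+1)^{-\alpha}]\leq((k+1)q)^{-\alpha}.
\end{equation}
The next lemma is a form of inverse sampling, \textit{cf} \cite{HOS}.

\begin{lemma}\label{lem:inverse}
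Let $S$ be a stratified sample and let $I_1,\ldots,I_m$ be independent uniform units. Suppose that the event $G$ that each stratum $h$ receives at most $n_h$ of these draws has positive probability. Then, using independent randomness, one can form a sequence of units of $S$ whose law is that of $(I_1,\ldots,I_m)$ given $G$.
\end{lemma}

\begin{proof}
Draw a sequence from this conditional law, independently of $S$. In each stratum, relabel the distinct units drawn by a uniformly random injection into the sampled units of that stratum. Given the sequence, these maps are independent uniform injections into the whole strata. The relabelling therefore acts as an independent uniform permutation of each stratum, and such permutations preserve the conditional law.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:rej}}

Let $X$ be a sum of independent Bernoulli variables, with variance $\sigma^2$. Its characteristic function has modulus at most $e^{-\sigma^2(1-\cos t)}\leq e^{-2\sigma^2t^2/\pi^2}$ on $[-\pi,\pi]$. Fourier inversion gives
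\begin{equation}\label{eq:locup}
\max_k\PP\{X=k\}\leq\min\{1,1/\sigma\}.
\end{equation}
If $\E X$ is an integer, then it is a mode of $X$ \cite{JS}. By Chebyshev's inequality, the at most $1+4\sigma$ integers within $2\sigma$ of the mean carry mass at least $3/4$. In that case,
\begin{equation}\label{eq:loclow}
\PP\{X=\E X\}\geq\frac{3}{4(1+4\sigma)}.
\end{equation}

Let $\PP^\circ$ refer to independent inclusions with probabilities $p_i$, and let $q_i=\PP^\circ\{\#(S\setminus\{i\})=n-1\}$. We have
\[
p_iq_i\leq\PP^\circ\{\#S=n\},\qquad(1-p_i)q_i\leq\PP^\circ\{\#S=n-1\}\leq\PP^\circ\{\#S=n\}.
\]
Adding these inequalities shows that $\pi_i=p_iq_i/\PP^\circ\{\#S=n\}\leq2p_i$. Thus $\theta:=\pi_{\min}/4\leq p_i/2$ for all $i$.

The learner forms disjoint sets $T_1,T_2$ by sending each $i\in S$, independently, to $T_1$ with probability $\theta/p_i$ and to $T_2$ with probability $\theta/p_i$. Put $d(T)=\sum_{i\in T}p_i(1-p_i)$ and $d=d(\{1,\ldots,N\})$. The learner keeps a set $T\in\{T_1,T_2\}$ with the smaller value of $d(T)$, so that $d(T)\leq d/2$. It applies the construction of Lemma \ref{lem:inverse} to $T$, with a single stratum and $m=\#T$, and runs $A_m$ on the resulting records. Let $\varphi(T)$ be the expected excess risk of this last step for a given set $T$.

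Under $\PP^\circ$, the set $T_j$ contains each unit independently with probability $\theta$. Given its size, it is a simple random sample. Lemma \ref{lem:inverse}, where $G$ is now certain, and \eqref{eq:bin} yield
\[
\E^\circ[\varphi(T_j)]\leq B((N+1)\theta)^{-\alpha}\leq4B\nu^{-\alpha}.
\]
Under $\PP^\circ$ and given $T_j$, the other units belong to $S$ independently, with probabilities $p_i'=(p_i-\theta)/(1-\theta)$. These satisfy $p_i'(1-p_i')\geq p_i(1-p_i)/2$. When $d(T_j)\leq d/2$, the conditional variance of $\#S$ is therefore at least $d/4$, and \eqref{eq:locup}--\eqref{eq:loclow} give
\[
\frac{\PP^\circ\{\#S=n\mid T_j\}}{\PP^\circ\{\#S=n\}}\leq\frac43(1+4\sqrt d)\min\{1,2/\sqrt d\}\leq12 .
\]
The left hand side is the density of the law of $T_j$ under the rejective scheme with respect to its law under $\PP^\circ$. Consequently,
\[
\E[\Ex_{P_N}(\widehat a)]\leq\sum_{j=1}^2\E\big[\varphi(T_j)\,\I\{d(T_j)\leq d/2\}\big]\leq96B\nu^{-\alpha}.\tag*{\qed}
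\]

\subsection*{Proof of Theorem \ref{thm:upper}}

\noindent{\bf Assertion (i).} Fix an integer $k\geq0$. Given $S$, draw $I_1,\ldots,I_k$ independently and uniformly from $S$. With independent uniform variables $U_j$ on $[0,1]$, keep the $j$-th draw if $U_j\leq\pi_{\min}/\pi_{I_j}$. Let $\widehat a$ be the output of $A_{\widehat m}$ on the records of the $\widehat m$ draws kept.

Consider the HT measure $\bar P=N^{-1}\sum_{i\in S}\delta_{z_i}/\pi_i$. Its total mass $W$ has mean $1$. Given $S$, the number $\widehat m$ is binomial with parameters $k$ and $W/\kappa_N$. Given $S$ and $\widehat m$, the records kept are i.i.d.\ with law $\bar P/W$. Homogeneity, \eqref{eq:bin} and Jensen's inequality give
\begin{equation}\label{eq:HT}
\E[\Ex_{\bar P}(\widehat a)]\leq B\Big(\frac{\kappa_N}{k+1}\Big)^{\alpha}\E[W^{1-\alpha}]\leq B\Big(\frac{\kappa_N}{k+1}\Big)^{\alpha}.
\end{equation}

It remains to pass from $\bar P$ to $P_N$. Let $T=\{I_1,\ldots,I_k\}$, and let $\mathcal F$ be generated by the $I_j$'s, the $U_j$'s and the internal randomness of the rules. Then $\widehat a$ is $\mathcal F$-measurable. Given $S$, every sequence in $S^k$ has the same probability $n^{-k}$. By Bayes' formula, the law of $S$ given $\mathcal F$ is thus the scheme conditioned to contain $T$. Put $\rho_i=\PP\{i\in S\mid\mathcal F\}/\pi_i$. We have $\rho_i=1/\pi_i$ for $i\in T$, and $\rho_i\leq1$ for $i\notin T$ by \eqref{eq:NA}. Since $\E\rho_i=1$,
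\[
\E|\rho_i-1|=2\,\E(\rho_i-1)_+\leq\frac{2\,\PP\{i\in T\}}{\pi_i}\leq\frac{2k}{n}.
\]
Now $\E[\bar P\mid\mathcal F]=N^{-1}\sum_i\rho_i\delta_{z_i}$. The Lipschitz property and the convexity of $\mu\mapsto\Ex_\mu(\widehat a)$ imply
\[
\Ex_{P_N}(\widehat a)\leq\E[\Ex_{\bar P}(\widehat a)\mid\mathcal F]+\frac1N\sum_{i=1}^N|\rho_i-1|.
\]
By \eqref{eq:HT}, the expectation is at most $B(\kappa_N/(k+1))^\alpha+2k/n$. The choice $k=\lfloor\kappa_N\nu^{1/(1+\alpha)}\rfloor$ gives the bound $(B+2)\nu^{-\alpha/(1+\alpha)}$.

\medskip\noindent{\bf Assertion (ii).} In view of (i), it suffices to achieve $6B\nu^{-\alpha r/(r+1)}$. We may assume that $\nu\geq1$. Take $m=\lfloor\nu^{r/(r+1)}/e\rfloor$ and run $A_m$ on the records provided by Lemma \ref{lem:inverse}. Put $\omega_h=N_h/N$. Since $n_h/N_h\geq\pi_{\min}$, we have $\omega_h\leq n_h/\nu$. Using $k^k/k!\leq e^k$ and $em\leq\nu$, we obtain
\[
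\PP(G^c)\leq\sum_h\frac{(m\omega_h)^{n_h+1}}{(n_h+1)!}\leq\sum_h\frac{m\omega_h}{2}\Big(\frac{em}{\nu}\Big)^{n_h}\leq\frac m2\Big(\frac{em}{\nu}\Big)^{r}\leq\frac12 .
\]
The excess risk being nonnegative, its expectation is at most $B(m+1)^{-\alpha}/\PP(G)\leq2eB\nu^{-\alpha r/(r+1)}$. \qed

\subsection*{Proof of Theorem \ref{thm:lower} - Learnability from i.i.d.\ data}

Suppose that $2m$ i.i.d.\ observations with arbitrary law $P$ are available, $m\geq1$. Take $\bt=(Z_1,\ldots,Z_m)$, and let $P'$ be the empirical distribution of the other $m$ observations. Choose $\widehat w$ to minimize $P'f_w$ among $\emptyset$ and the witnesses contained in $T$. Return $\widehat a=(\bt,\widehat w)$.

Fix an array $F$ and put $\eta=P(\mathcal Z\setminus\mathcal C_F)$, so that $P\ell_0(F,\cdot)=K\eta$. We shall prove that
\begin{equation}\label{eq:goal}
\E\big(P\ell_0(\widehat a,\cdot)-K\eta\big)_+\leq Cm^{-\alpha}.
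\end{equation}
Letting $\eta$ tend to its infimum over $F$ then shows that the problem is $(\alpha,B_0)$-learnable with $B_0$ absolute. (One observation is ignored if their number is odd, and any decision will do if there are fewer than two.)

Write $X\preceq Y$ when $\E(X-Y)_+\leq C/m$. Such relations can be chained, added, and multiplied by indicators or by positive absolute constants. Since $x_+\leq e^x$, the inequality $\E e^{m(X-Y)}\leq1$ implies $X\preceq Y$. Moreover, $e^y\leq1+2y$ and $e^{-y}\leq1-y/2$ on $[0,1]$. Hence, if $Y_1,\ldots,Y_m\in[0,1]$ have conditional means $\mu_1,\ldots,\mu_m$ given the past,
\begin{equation}\label{eq:exp}
\E\,e^{\sum_i(Y_i-2\mu_i)}\leq1\qquad\text{and}\qquad\E\,e^{\sum_i(\mu_i/2-Y_i)}\leq1.
\end{equation}

\medskip\noindent{\bf Step 1: the agreement term.} Let $J$ count the $i\leq m$ with $Z_i\notin\mathcal C_F$, and let $R$ count the $i\leq m$ with $Z_i\in\{Z_1,\ldots,Z_{i-1}\}$. By \eqref{eq:exp},
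\[
\frac Jm\preceq2\eta,\qquad\frac Rm\preceq\frac2m\sum_{i=1}^mP(\{Z_1,\ldots,Z_{i-1}\})\leq2P(T).
\]
For $z\in\mathcal C_F$ we have $v(z)\geq\#(T\cap\mathcal C_F)\geq m-J-R$. Therefore
\begin{equation}\label{eq:s1}
P(1-v/m)\leq\eta+(J+R)/m\preceq3\eta+2P(T).
\end{equation}

\medskip\noindent{\bf Step 2: selection of the witness.} For $\Lambda\subset T\setminus\mathcal C_F$, put $\phi_\Lambda(z)=\I\{z\not\sim t\text{ for some }t\in\Lambda\}$. Together with $f_\emptyset$, these functions form a family $\Phi$ of size at most $2^J+1\leq e^{J+1}$, determined by $\bt$. Apply the second inequality in \eqref{eq:exp} to each of them, conditionally on $\bt$, and sum. This gives
\[
\E\exp\Big(m\max_{\phi\in\Phi}(P\phi/2-P'\phi)-J-1\Big)\leq1,
\]
whence $\max_{\phi\in\Phi}(P\phi-2P'\phi)\preceq2(J+1)/m\preceq4\eta$. If $w\subset T$ is a witness and $\Lambda=w\setminus\mathcal C_F$, then
\[
\phi_\Lambda(z)\leq f_w(z)\leq\phi_\Lambda(z)+\I\{z\notin\mathcal C_F\}.
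\]
It follows that $Pf_{\widehat w}\preceq2P'f_{\widehat w}+5\eta$.

Let $\Gamma$ be the event that $T\cap\mathcal C_F$ contains a witness. Define $w^\circ$, as a function of $\bt$, to be such a witness on $\Gamma$ and $\emptyset$ on $\Gamma^c$. By \eqref{eq:exp}, $P'f_{\widehat w}\leq P'f_{w^\circ}\preceq2Pf_{w^\circ}$. Since $Pf_{w^\circ}\leq\eta$ on $\Gamma$,
\begin{equation}\label{eq:s2}
Pf_{\widehat w}\preceq9\eta+4\,\I\{\Gamma^c\}\,Pf_\emptyset .
\end{equation}

\medskip\noindent{\bf Step 3: the penalty.} Let $W_b$ be the $P$-mass of block $b$; blocks of mass zero are ignored. Put $\tau_b=\min\{1,mW_b/r_b\}$. If $\tau_b<1$, then $W_bm_b/r_b=\tau_bm_b/m$. Using \eqref{eq:exp}, we get
\begin{equation}\label{eq:pen}
Pf_\emptyset\leq\sum_{b:\,\tau_b=1}W_b\lambda_b+\frac1m\sum_{i=1}^m\lambda_{b(Z_i)}\tau_{b(Z_i)}\I\{\tau_{b(Z_i)}<1\}\preceq2\sum_bW_b\lambda_b\tau_b .
\end{equation}
Call a record $z\in\mathcal C_F$ of block $b$ \textit{heavy} if $P\{z\}\geq W_b/(6r_b)$, and \textit{light} otherwise. Each block has at least a third of its mass outside $\mathcal C_F$ (type 1), on heavy records (type 2), or on light records (type 3). Assign to it the first type that applies.

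Blocks of type 1 have total mass at most $3\eta$. For type 2, put $s_z=mP\{z\}$ and
\[
\Sigma=\sum_{z\in\mathcal C_F}P\{z\}\min\{1,s_z\}.
\]
A heavy record of block $b$ satisfies $\min\{1,s_z\}\geq\tau_b/6$, so that $\sum_{\text{type 2}}W_b\tau_b\leq18\Sigma$.

We compare $\Sigma$ with $P(T)$ by an argument familiar from missing mass bounds \cite{MO}. For every finite $\Lambda\subset\mathcal C_F$, we have $\PP\{T\cap\Lambda=\emptyset\}\leq\prod_{z\in\Lambda}e^{-s_z}$. Write
\[
e^{-s_z\I\{z\in T\}}=e^{-s_z}+(1-e^{-s_z})\I\{z\notin T\}.
\]
Expanding finite products of these terms and passing to the limit yields
\[
\E\,e^{-mP(T)}\leq\prod_{z\in\mathcal C_F}\big(1-(1-e^{-s_z})^2\big)\leq e^{-m\Sigma/4}.
\]
Indeed, $1-(1-e^{-s})^2$ is at most $1-s^2/4$ for $s\leq1$, and at most $2e^{-s}\leq e^{-s/4}$ for $s\geq1$. Thus $\Sigma\preceq4P(T)$. With the deterministic quantity $D=\sum_{\text{type 3}}W_b\lambda_b\tau_b$, relation \eqref{eq:pen} becomes
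\begin{equation}\label{eq:s3}
Pf_\emptyset\preceq6\eta+144P(T)+2D.
\end{equation}

\medskip\noindent{\bf Step 4: blocks of type 3 produce witnesses.} We claim that
\begin{equation}\label{eq:s4}
D\,\PP(\Gamma^c)\leq2916\,m^{-\alpha}.
\end{equation}
Replace the $m$ observations by a Poisson number of them, with mean $m/2$. This number is at most $m$ with probability at least $1/2$, and adding observations cannot destroy a witness. So $\PP(\Gamma^c)$ is at most twice the corresponding probability in the Poisson model, where the blocks are independent.

Consider a block $b$ of type 3, and write $r=r_b$, $\tau=\tau_b$. As long as at most $r$ of its light records have been seen, the unseen ones have mass at least $W_b/3-W_b/6$. Each observation falling in the block is then a new light record with probability at least $1/6$. Any $r+1$ distinct light records of the block form a witness in $\mathcal C_F$. Hence the block fails to supply one with probability at most $\PP\{X\leq r\}$, where $X$ is Poisson with mean $mW_b/12$.

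Since $mW_b/(r\tau)\geq1$, the variable $X$ dominates a sum of $\lfloor mW_b/(r\tau)\rfloor\geq mW_b/(2r\tau)$ independent Poisson variables with mean $r\tau/12$. Each of these equals $r+1$ with probability
\[
e^{-r\tau/12}\,\frac{(r\tau/12)^{r+1}}{(r+1)!}\geq\Big(\frac{e^{-1/12}\,r\tau}{12(r+1)}\Big)^{r+1}\geq\Big(\frac{\tau}{27}\Big)^{r+1}.
\]
Put $y_b=m^{1/r}\tau/1458$. Since $2r\cdot27^{r+1}\leq1458^r$ and $y^r\geq y-1$ for $y\geq0$,
\[
\PP\{X\leq r\}\leq\exp\Big(-\frac{mW_b\tau^r}{2r\cdot27^{r+1}}\Big)\leq e^{-W_by_b^r}\leq e^{W_b-W_by_b}.
\]
Let $Y=\sum_{\text{type 3}}W_by_b$. Multiplying over blocks gives $\PP(\Gamma^c)\leq2e^{1-Y}$. On the other hand, $\lambda_b\leq m^{1/r_b-\alpha}$ gives $D\leq1458\,m^{-\alpha}Y$. As $Ye^{1-Y}\leq1$, claim \eqref{eq:s4} follows.

\medskip\noindent{\bf Step 5: summation.} Insert \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} into \eqref{eq:loss}:
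\[
P\ell_0(\widehat a,\cdot)\preceq m^{-\alpha}+36\eta+(578-K)P(T)+8D\,\I\{\Gamma^c\}.
\]
Since $K=600$ and $1/m\leq m^{-\alpha}$, inequality \eqref{eq:goal} follows from \eqref{eq:s4}. \qed

\subsection*{Proof of Theorem \ref{thm:lower} - Lower bounds}

\noindent{\bf The scheme.} Put $H=\lceil n/(r\kappa)\rceil$ and $n_0=rH$. Then $n/\kappa\leq n_0\leq\min\{n,2n/\kappa\}$. The population consists of $H$ \textit{large} strata of size $M=\lceil96Kn^2/H\rceil$ and of $(n-n_0)/r$ \textit{small} strata of size $2r$. We draw $r$ units in each stratum. Thus $96Kn^2\leq N\leq Cn^2$ and $\pi_{\min}=r/M$, so that $\kappa_N\leq n/n_0\leq\kappa$. If $\kappa=1$, there are no small strata and the scheme is proportional.

\medskip\noindent{\bf The records.} Let $F$ be a random symmetric array whose entries, one for each unordered pair of identifiers (diagonal included), are independent and uniform on $[0,1]$. The $j$-th unit of the $h$-th large stratum carries the record $(u,F(u,\cdot))$ with $u=(r,h,j)$. All units of the small strata carry one fixed record, which does not depend on $F$.

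Consider any scheme of size $n$ with the above inclusion probabilities. The sample $S$ and the randomness of the learner are independent of $F$; condition on them. Let $\mathcal U_S$ be the set of identifiers of the sampled units of the large strata, and let $\mathcal O$ be the set of unsampled units of these strata. Denote by $\Delta$ the average of $\ell_0(\widehat a,z_i)$ over $i\in\mathcal O$.

\medskip\noindent{\bf Forgery is impossible.} The decision $\widehat a$ is a function of the rows of $F$ indexed by $\mathcal U_S$. An entry $F(u,u')$ with $u,u'\notin\mathcal U_S$ is independent of these rows and has a continuous law. Hence, almost surely, the following hold for all $i\in\mathcal O$.
\begin{itemize}
\item If $\widehat a$ is an array, it misses the diagonal entry in the row of unit $i$. So $\ell_0(\widehat a,z_i)=K$.
\item If $\widehat a=(\bt,w)$ is a report, each of the finitely many records of $\bt$ and $w$ whose identifier is outside $\mathcal U_S$ disagrees with $z_i$. In particular $z_i\notin T$, because $z_i\sim z_i$.
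\end{itemize}
In the first case $\Delta=K$. In the second, let $m$ be the length of $\bt$ and let $k\leq m$ be the number of elements of $\mathcal U_S$ that occur as identifiers in $\bt$. Then
\begin{equation}\label{eq:point}
\ell_0(\widehat a,z_i)\geq m^{-\alpha}+(1-k/m)+f_w(z_i)\qquad\text{for all }i\in\mathcal O.
\end{equation}
In both cases $\Delta\geq0$. The loss $\ell_0(F,\cdot)$ vanishes on the records of $\mathcal O$, and at most $3n$ units lie outside $\mathcal O$. Comparing $\widehat a$ with $F\in\mathcal G$, we obtain almost surely
\begin{equation}\label{eq:reduce}
2K\,\Ex_{P_N}(\widehat a)\geq\Big(1-\frac{3n}{N}\Big)\Delta-\frac{6Kn}{N}\geq\frac\Delta2-\frac1{16n}.
\end{equation}

\medskip\noindent{\bf Assertion (i).} Put $\gamma=\min\{\alpha,1/r\}$ and $\beta=\alpha/(1+\gamma)=\beta(\alpha,r)$. We show that $\Delta\geq n_0^{-\beta}/2$ under the stratified scheme. This is clear if $\widehat a$ is an array, and it follows from \eqref{eq:point} if $k\leq m/2$.

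Suppose that $w$ is a witness. The set $\mathcal U_S$ has at most $r_b$ elements in any block $b$, so some record of $w$ has its identifier outside $\mathcal U_S$. Then $f_w(z_i)=1$ for all $i\in\mathcal O$, and $\Delta\geq1$.

There remains the case where $w=\emptyset$ and $k>m/2$. Let $k_h\leq r$ be the number of the $k$ identifiers that lie in block $(r,h)$. On this block, $f_\emptyset\geq m^{\gamma-\alpha}k_h/r$. The set $\mathcal O$ has the same number of units in each of the $H$ large strata, so \eqref{eq:point} gives
\[
\Delta\geq m^{-\alpha}+\frac{m^{\gamma-\alpha}k}{rH}\geq m^{-\alpha}+\frac{m^{1+\gamma-\alpha}}{2n_0}\geq\frac{n_0^{-\beta}}{2}.
\]
For the last inequality, use the first term if $m\leq n_0^{1/(1+\gamma)}$ and the second term otherwise.

Since $1/n\leq n_0^{-\beta}$ and $n_0\leq2n/\kappa$, inequality \eqref{eq:reduce} yields $\Ex_{P_N}(\widehat a)\geq(\kappa/n)^\beta/(64K)$ almost surely. By Fubini's theorem, some fixed $F$ satisfies this bound for almost every sample and almost every value of the learner's randomness.

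\medskip\noindent{\bf Assertion (ii).} Let $X=\#\mathcal U_S$, so that $k\leq X$ and $\E X=n_0$. If $m\geq2X$, then \eqref{eq:point} gives $\Delta\geq1/2$. Otherwise it gives $\Delta\geq(2X)^{-\alpha}$. Whether $\widehat a$ is a report or an array, we thus have $\Delta\geq(X+1)^{-\alpha}/2$. By Jensen's inequality, $\E\Delta\geq(n_0+1)^{-\alpha}/2\geq n_0^{-\alpha}/4$. Then \eqref{eq:reduce} yields $\E[\Ex_{P_N}(\widehat a)]\geq(\kappa/n)^\alpha/(64K)$ on average over $F$, hence for some $F$. The theorem holds with $c=1/(64K)$. \qed

\begin{thebibliography}{99}

\bibitem{BC} P. Bertail and S. Cl\'emen\c{c}on. Sharp exponential inequalities in survey sampling: conditional Poisson sampling schemes. arXiv:1610.03776, 2016.

\bibitem{Blom} R. Blom. An optimal class of symmetric key generation systems. In \textit{EUROCRYPT}, 1984.

\bibitem{BJ12} P. Br\"and\'en and J. Jonasson. Negative dependence in sampling. \textit{Scand. J. Statist.}, 39, 2012.

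\bibitem{CBP} S. Cl\'emen\c{c}on, P. Bertail and G. Papa. Learning from survey training samples: rate bounds for Horvitz-Thompson risk minimizers. arXiv preprint, October 2016.

\bibitem{Cochran} W. G. Cochran. \textit{Sampling Techniques}, 3rd edition. Wiley, 1977.

\bibitem{DS} A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In \textit{COLT}, 2014.

\bibitem{DCL} L. Davy, S. Cl\'emen\c{c}on and C. Laclau. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345, 2026.

\bibitem{Dup} J. Dupa\v{c}ov\'a. A note on rejective sampling. In \textit{Contributions to Statistics (J. H\'ajek Memorial Volume)}, 1979.

\bibitem{GPSV} S. Garg, C. Pabbaraju, K. Shiragur and G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194, 2023.

\bibitem{Hajek} J. H\'ajek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. \textit{Ann. Math. Statist.}, 35, 1964.

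\bibitem{HW} Q. Han and J. A. Wellner. Complex sampling designs: uniform limit theorems and applications. \textit{Ann. Statist.}, 49, 2021.

\bibitem{HWc} Corrections to ``Complex sampling designs: uniform limit theorems and applications''. arXiv:2612.17738, 2026. See also the comment arXiv:2612.07735.

\bibitem{HOS} S. Hinkins, H. L. Oh and F. Scheuren. Inverse sampling design algorithms. \textit{Survey Methodology}, 23, 1997.

\bibitem{JDP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \textit{Ann. Statist.}, 11, 1983.

\bibitem{JS} K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \textit{Ann. Math. Statist.}, 39, 1968.

\bibitem{MO} D. McAllester and L. Ortiz. Concentration inequalities for the missing mass and for histogram rule error. \textit{J. Mach. Learn. Res.}, 4, 2003.

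\bibitem{RSB} J. N. K. Rao, A. J. Scott and E. Benhin. Undoing complex survey data structures: some theory and applications of inverse sampling. \textit{Survey Methodology}, 29, 2003.

\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. \textit{J. Mach. Learn. Res.}, 11, 2010.

\bibitem{ZLA} B. Zadrozny, J. Langford and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. In \textit{ICDM}, 2003.

\end{thebibliography}

\end{document}
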